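# Sufficient Dimension Reduction With Predictors Missing by Design

Claude

*Autonomous unpublished manuscript*

Missing predictors are usually regarded as a loss to be repaired. We show that, when they are planned, they can remove a computational barrier that complete data impose. Suppose that the central subspace has fixed dimension $d$, involves $s$ of the $p$ predictors, and is determined by the first two inverse moments. The link is unknown, and the predictors are sub-Gaussian with an unknown, well-conditioned covariance matrix. Cost is the expected number of predictor values measured.

We construct a monotone, nonadaptive missingness pattern with the cost of order $N$ complete records, and a polynomial-time estimator whose squared error is of order $s\log p/N$ at fixed signal strength. It requires $N$ of order $s\log p\log(2s)$ when $d=1$, and $s$ times a power of $\log p$ in general. For $d=1$, no sequential design or estimator of equal cost improves the worst-case error by more than a factor of order $\log p$. By contrast, under the planted clique conjecture, no polynomial-time estimator is uniformly consistent with $s^2$ complete records, when $p$ is a power of $s$ greater than two and the signal decays as an arbitrarily small power of $s$. In that regime planned missingness saves a factor of nearly $s$ in measurements, although not in subjects.

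KEY WORDS: Monotone missingness; Planned missing data; Sliced average variance estimation; Sparse principal components; Statistical–computational gap; Sufficient dimension reduction.

## 1. INTRODUCTION

In the regression of a response $Y$ on $X\in\mathbb R^p$, the central subspace $\mathcal S$ is the smallest subspace for which $Y$ is independent of $X$ given the projection of $X$ on $\mathcal S$ (Cook 1998). Sufficient dimension reduction (SDR) estimates it without a model for the link. Sliced inverse regression (SIR; Li 1991) uses the first moment of $X$ given $Y$, and so misses symmetric effects and pure interactions. Sliced average variance estimation (SAVE; Cook and Weisberg 1991), principal Hessian directions (Li 1992) and directional regression (Li and Wang 2007) recover such effects from the second moment.

Li and Lu (2008) extended inverse moment methods to predictors that are missing, whether deliberately or not, and showed the benefit of keeping the incomplete records. Later work includes Zhu, Wang, and Zhu (2012), Yang and Wang (2019), and, for sparse problems with missing blocks, Kim and Shin (2026). Lounici (2013) and Choudhury et al. (2026) treated sparse principal components and logistic regression with randomly missing entries. In these articles the pattern is given, and the benchmark is the analysis of complete data.

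When each predictor requires its own assay or question, the pattern is the investigator's choice (Raghunathan and Grizzle 1995; Cesa-Bianchi, Shalev-Shwartz, and Shamir 2011). One should then ask whether complete records are the best use of the budget at all.

The question is most pressing when only $s$ predictors are active. For SIR, order $s\log p$ complete records and the lasso suffice (Lin, Zhao, and Liu 2019). Second-moment problems behave differently. A sparse principal component can be estimated from order $s\log p$ records by exhaustive search (Cai, Ma, and Wu 2013). The known polynomial-time methods for that problem and for symmetric single-index models need order $s^2$ records in the worst case when $s\le\sqrt p$ (Ma 2013; Cai, Li, and Ma 2016; Neykov, Wang, and Liu 2020). Reductions from the planted clique problem indicate that this is unavoidable (Berthet and Rigollet 2013; Gao, Ma, and Zhou 2017; Brennan, Bresler, and Huleihel 2018).

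In this article we show that, when cost is counted in measurements, the gap disappears up to logarithmic factors. We order the predictors at random and measure shorter initial segments on larger groups of subjects. We call this a *staircase design*. We give a polynomial-time estimator for it and prove that the pair is nearly minimax among all sequential designs and all estimators. The guarantee holds under the usual conditions for SAVE together with sub-Gaussian tails. It needs no sparsity of the covariance matrix or its inverse and no lower bound on the nonzero coefficients.

A rough count explains the design. Take independent predictors and one direction with $s$ coefficients of equal magnitude, and ignore logarithms.

- The inverse second moment of two active predictors has size $1/s$, so detecting it takes $s^2$ subjects. A random fraction $1/s$ of the predictors already contains a few active ones. Measuring only that fraction costs $ps$.
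- Once $k$ active predictors are known, their signed sum exposes a further one with only $s^2/k$ subjects. Screening a fraction $2k/s$ of the predictors then doubles $k$, again at cost $ps$.

After $\log_2 s$ steps the whole direction has been found. The proofs must also handle unequal coefficients, correlated predictors and several interacting directions.

The closest earlier work that we know is that of Castro, Lugosi, and Savalle (2014). They studied the detection of an equicorrelated set of Gaussian coordinates under a budget on measured entries, and our first step is essentially their random subsampling of coordinates. That step sees a vanishing part of the direction and does not estimate it. Growing a solution from a well-measured seed is the principle of spatial coupling in compressed sensing (Krzakala et al. 2012; Donoho, Javanmard, and Montanari 2013). There, as in the sparse phase retrieval scheme of Iwen, Viswanathan, and Wang (2017), the experimenter chooses the predictor values. Here one chooses only which values to record. Our updates adapt the thresholded power method (Ma 2013), and their analysis for general $d$ resembles that of greedy algorithms run in random order (Mathieu and Schudy 2008).

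Section 2 presents the design, the estimators and their error bounds. Section 3 compares them with sequential designs and with complete records. Section 4 discusses limitations. All proofs are in the appendix.

## 2. INVERSE MOMENT ESTIMATION WITH PLANNED MISSINGNESS

### 2.1 Inverse Moments

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, $e_j$ for the $j$th coordinate vector, and $P$ for the orthogonal projection on $\mathcal S$. Let $f_1,\ldots,f_H$ be given functions of $Y$ with values in $[0,1]$, such as slice indicators. Put $\Sigma=\operatorname{Cov}(X)$ and

$$m_h=\operatorname{Cov}\{f_h(Y),X\},\qquad Q_h=E\big[\{f_h(Y)-Ef_h(Y)\}(X-EX)(X-EX)^\top\big].$$

Let $p\ge3$, $K\ge1$ and $0<\lambda\le1$. We assume the following conditions.

(i) The eigenvalues of $\Sigma$ lie in $[1/K,K]$, and $E\exp[\{u^\top(X-EX)\}^2/K^2]\le2$ for every unit vector $u$.

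(ii) $\mathcal S$ has dimension $d$, and its vectors are supported on a common set $S$ of at most $s\le p$ predictors.

(iii) Each $m_h$ and each column of each $Q_h$ belongs to $\Sigma\mathcal S$.

(iv) For every unit $u\in\mathcal S$ there is an $h$ with $|u^\top m_h|\ge\lambda$ or $|PQ_hu|\ge\lambda$.

Condition (iii) follows from the familiar linearity and constant variance conditions. Given (iii), condition (iv) holds for some $\lambda>0$ exactly when the vectors $\Sigma^{-1}m_h$ and the columns of the $\Sigma^{-1}Q_h$ span $\mathcal S$. This is so whenever SIR or SAVE with the given slices is exhaustive.

The symbols $C$ and $c$ denote large and small positive constants that depend only on $(K,H,d)$. In this section we round $s$ up to a power of two and write $s=2^L$.

### 2.2 The Staircase Design

To remove unknown means, we group subjects in threes. A *unit* consists of independent observations $(X,Y)$, $X'$ and $Y''$, from which we form

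$$Z=X-X',\qquad \xi_h=f_h(Y)-f_h(Y'').$$

With $\Omega=2\Sigma$, direct calculation gives

$$E(ZZ^\top)=\Omega,\qquad E(\xi_hZ)=m_h,\qquad E(\xi_hZZ^\top)=Q_h.\tag{1}$$

Before collecting data, draw independent uniform variables $U_1,\ldots,U_p$ on $[0,1]$, and set

$$\rho_l=2^{-l},\qquad J_l=\{j:U_j\le\rho_l\},\qquad l=0,\ldots,L.$$

At level $l$, recruit $4d$ batches of $2^ln$ units each and measure only the predictors in $J_l$. Add a final batch of $N\ge(L+1)n$ units measured on all predictors.

The sets $J_l$ are nested, so the pattern is monotone. It is also independent of the data. The expected number of predictor values measured is

$$2p\{4d(L+1)n+N\}\le(8d+2)\,pN.\tag{2}$$

The design thus costs a constant multiple of $N$ complete records. It uses at most $C(sn+N)$ subjects, so charging for the responses would change only the constant.

For a batch at level $l$, let $\hat Q_h$ be the average of $\xi_hZZ^\top$, which is available on $J_l\times J_l$. A *working response* is a variable $T=\xi_h$ or $T=\xi_hb^\top Z$ with $|b|\le1$. By (1) and (iii),

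$$a_T=E(TZ)\in\Sigma\mathcal S,\qquad \beta_T=\Omega^{-1}a_T\in\mathcal S.$$

From a level-0 batch we estimate $a_T$ by its sample mean $\hat a_T$, and $\beta_T$ by the lasso

$$\hat\beta_T\in\arg\min_\beta\ \frac1{2n}\sum_{i=1}^n(T_i-\beta^\top Z_i)^2+\tau\|\beta\|_1,\qquad \tau=C_1\sqrt{\log p/n},$$

where $C_1$ is a large constant. In the final batch, $N$ replaces $n$. The difficulty is to find vectors $b$ for which $\beta_T$ is not negligible. The incomplete records serve this purpose.

### 2.3 Estimation of a Single Index

When $d=1$, one batch per level is enough, and the calculation is as follows.

1. For every $h$, every level $l_0$ and every $j\in J_{l_0}$, start a run at $b=e_j$.
2. For $l=l_0,\ldots,0$, compute $\hat Q_hb$ on $J_l$ from the level-$l$ batch. Set to zero its entries of absolute value at most $2\tau\sqrt{\rho_l}$, and normalize the result to obtain the new $b$. Discard the run if no entry survives.
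3. On the final batch, compute $\hat\beta_T$ for $T=\xi_h$ and $T=\xi_hb^\top Z$, for all $h$ and all terminal vectors $b$. Let $\hat P$ be the projection on the longest of these estimates.

**Theorem 1.** Assume (i)–(iv) with $d=1$, and let $0<\delta<1$. If $n\ge Cs\log p/(\delta\lambda^2)$, then with probability at least $1-\delta-1/p$ over the design and the data,

$$\|\hat P-P\|_F^2\le C\,\frac{s\log p}{\lambda^2N}.\tag{3}$$

**Remark 1.** Taking $N=(L+1)n$, the requirement is $N\ge Cs\log p\log(2s)/(\delta\lambda^2)$. The theorem holds for every direction satisfying the conditions. The randomness that it exploits is supplied by the design.

**Remark 2.** Sparse principal component analysis is a special case. Suppose that subjects are drawn from $N(0,I+\theta\beta\beta^\top)$, with $\beta$ an $s$-sparse unit vector and $0<\theta\le1$. Toss a fair coin $Y$. Use a real subject if $Y=1$ and a simulated $N(0,I)$ vector if $Y=0$. With $f_1(Y)=Y$ we have $Q_1=\theta\beta\beta^\top/4$, and Theorem 1 applies with $\lambda=\theta/4$.

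### 2.4 Estimation of Several Indices

When $d>1$, a few large coefficients in a small set $J_l$ can pull the iteration toward a direction that is negligible at lower levels. We prevent this by giving equal magnitude to all retained coordinates.

For a power of two $k$ with $2^l\le k\le s$, let $\mathcal K_{l,k}$ be the set of vectors supported on $J_l$ that have at most $\rho_lk$ nonzero entries, each equal to $\pm1/(\rho_l\sqrt k)$. The factor $1/\rho_l$ is an inverse probability weight for the sampling of predictors. For $x\in\mathcal K_{l,k}$,

$$\|x\|_1\le\sqrt s,\qquad |x|\le\rho_l^{-1/2}.\tag{4}$$

A *climb* on a matrix $\Delta$ is specified by a level $l_0$, powers of two $2^{l_0}\le k'\le k\le s$, and a predictor $j\in J_{l_0}$. It starts at $y=e_j/(\rho_{l_0}\sqrt{k'})$ and performs, for $l=l_0,\ldots,0$, the updates

$$x\leftarrow\arg\max_{x\in\mathcal K_{l,k}}x^\top\hat\Delta y,\qquad y\leftarrow\arg\max_{y\in\mathcal K_{l,k'}}x^\top\hat\Delta' y.\tag{5}$$

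Here $\hat\Delta$ and $\hat\Delta'$ are estimates of $\Delta$ from two batches of level $l$. Each update keeps the signs of the largest entries of a vector and needs only a sort.

Begin with empty matrices $\hat A$ and $\hat B$, and carry out the following round $d$ times, each time with unused batches.

1. From a level-0 batch compute $\hat F_h=\hat Q_h\hat B$. For each batch used in step 2, define $\hat\Delta_h=\hat Q_h-\hat A(\hat B^\top\hat A)^{-1}\hat F_h^\top$, with $\hat Q_h$ taken from that batch. Use a generalized inverse if necessary. In the first round there is no subtraction.
2. Using two batches at each level, run all climbs with the matrices $\hat\Delta_h$ and with their transposes. Keep both terminal vectors of each climb.
3. From another level-0 batch compute $(\hat a_T,\hat\beta_T)$ for $T=\xi_h$ and $T=\xi_hb^\top Z$, for all $h$ and all kept vectors $b$. Select the $T$ whose $\hat\beta_T$ is farthest from $\operatorname{Span}(\hat B)$. Append $\hat a_T$ to $\hat A$ and $\hat\beta_T$ to $\hat B$.

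Finally, let $b_1,\ldots,b_d$ be an orthonormal basis of $\operatorname{Span}(\hat B)$. On the final batch compute the $H(d+1)$ lasso vectors for $T=\xi_h$ and $T=\xi_hb_i^\top Z$. Let $\hat P$ project on the $d$ leading left singular vectors of the matrix that they form.

**Theorem 2.** Assume (i)–(iv), and let $0<\delta<1$. If

$$n\ge Cs\{\log p/(\delta\lambda)\}^{16d+37},$$

then (3) holds with probability at least $1-\delta-1/p$.

**Remark 3.** We have not tried to reduce the exponent; the point is that the requirement is linear in $s$. Both estimators use at most $Cp(L+1)^4$ matrix–vector products, sorts and lasso fits. Their running time is therefore polynomial, with a degree that does not depend on $d$. Neither uses $\lambda$ or $\delta$.

### 2.5 Estimation of the Structural Dimension

Suppose that only $\lambda$ and a bound $d_0\ge d$ are known. Choose the design and the constants for $d_0$, and run at most $d_0$ rounds. Stop without appending when the largest distance in step 3 falls below $\mu/2$, where $\mu=c\lambda/(L+1)^2$ is specified in the proof of Theorem 2. That proof shows that, on the same event, exactly $d$ vectors are appended. Hence (3) continues to hold.

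## 3. COMPARISON WITH OTHER DESIGNS

Let $\mathcal P(p,s,\lambda)$ be the class of distributions with $Y\in\{0,1\}$ that satisfy (i)–(iv) with $d=H=1$, $f_1(Y)=Y$, and $K$ a sufficiently large absolute constant. Estimators in this section are rank-one projections.

### 3.1 Sequential Designs

A *sequential design* sees, free of charge, the responses of an unlimited cohort. It measures one predictor of one subject at a time. Each choice, and the decision to stop, may depend on everything observed so far and on external randomization. This includes outcome-dependent sampling, multiphase sampling and adaptive questionnaires.

**Theorem 3.** Let $2\le s\le p/2$ and $\lambda\le1/2$. Suppose that a sequential design measures at most $pN$ values in expectation under every member of $\mathcal P(p,s,\lambda)$. Then every estimator, whatever its running time, satisfies

$$\sup_{\mathcal P(p,s,\lambda)}E\|\hat P-P\|_F^2\ge c\min\Big(1,\frac{s}{\lambda^2N}\Big).$$

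The argument is of the type used by Arias-Castro, Candès, and Davenport (2013) for adaptive sensing. It shows that the rate (3) is optimal up to a factor $\log p$. It also shows that the budget in Remark 1 is within a factor $\log p\log(2s)$ of what any accurate procedure needs.

### 3.2 Complete Records

Consider testing a random graph on $M$ vertices, with independent edges of probability $1/2$, against the same graph with a clique planted on $k$ random vertices. The *planted clique conjecture* states that, along any sequence with $M\to\infty$ and $\limsup\log k/\log M<1/2$, the two error probabilities of any randomized polynomial-time test have a sum whose lower limit is at least one. As is customary, we allow real arithmetic and Gaussian sampling; see Ma and Wu (2015) on discretization.

**Theorem 4.** Assume the planted clique conjecture. Fix $\alpha>2$ and $\gamma>0$, and let $p=\lceil s^\alpha\rceil$ and $\lambda=s^{-\gamma}$. No randomized polynomial-time estimator based on $s^2$ complete records achieves $\|\hat P-P\|_F^2\le1$ with probability at least $3/4$ throughout $\mathcal P(p,s,\lambda)$ for all large $s$.

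This is the known barrier for sparse principal components, carried over to our class. We include the short reduction, which follows Ma and Wu (2015) and Brennan et al. (2018), to verify that the parameters match.

For the same class, Theorem 1 gives uniform consistency with $N=\lceil s^{1+3\gamma}\rceil$, and $\gamma$ may be arbitrarily small. The staircase design therefore succeeds in polynomial time with order $ps^{1+3\gamma}$ measurements, whereas complete records fail with $ps^2$. For small $\gamma$, Theorem 4 also applies to the complete cases of the staircase itself. Discarding its incomplete records turns a tractable problem into an intractable one.

## 4. DISCUSSION

Under conditions (i)–(iv), the number of measurements needed to estimate a sparse central subspace in polynomial time is at most $ps$ times logarithmic factors, at fixed signal strength. Theorem 3 shows that unlimited computation and adaptivity cannot improve this order.

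The saving concerns measurements. Any design on $s^2$ subjects can be simulated from their complete records, so Theorem 4 shows that the number of subjects cannot be reduced in the same way. The design is suited to studies in which subjects or stored specimens are plentiful and assays are costly. Our results are theoretical, and for $d>1$ the logarithmic factor is too large to guide the choice of a sample size.

Some unplanned missingness can be added by the weighting of Li and Lu (2008). Suppose that a subject's scheduled measurements are obtained, all or none, with a known probability $\pi\ge\pi_0>0$ that depends on the response and on fully observed predictors. Let $w=RR'/(\pi\pi')$, where $R$ and $R'$ are the observation indicators of the two measured subjects in a unit. Replacing $(Z,T)$ by $\sqrt w\,(Z,T)$ preserves all the moments that we use and multiplies sub-Gaussian norms by at most $1/\pi_0$. Lemma A.1, and hence Theorems 1 and 2, then hold with constants depending also on $\pi_0$.

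We have not treated unknown nonresponse probabilities, or directions that are invisible to the first two inverse moments. For such directions, the best measurement cost of a polynomial-time method remains open.

## APPENDIX: PROOFS

### A.1 Sampling Errors

Condition (i) implies that $\|Q_h\|$, $|a_T|$ and $|\beta_T|$ are at most $C$.

**Lemma A.1.** Fix $c_0>0$. Let $C_1$ and then $C$ be large enough, and let $n\ge Cs\log p$. For fixed $b$ and $T$, each of the following holds with probability at least $1-p^{-c_0}$.

(a) For a level-$l$ batch and $b$ supported on $J_l$,
$$\max_{j\in J_l}|\{(\hat Q_h-Q_h)b\}_j|\le\tau\sqrt{\rho_l}\,|b|.$$

(b) For a level-0 batch,
$$\|\hat a_T-a_T\|_\infty\le\tau,\qquad |\hat\beta_T-\beta_T|\le C\sqrt s\,\tau,\qquad\|\hat\beta_T\|_1\le C\sqrt s.$$
The same holds for the final batch with $N$ in place of $n$.

*Proof.* The variables $\xi_hZ_jb^\top Z/|b|$, $TZ_j$ and $Z_j(T-\beta_T^\top Z)$ have bounded subexponential norms, and the last has mean zero. Bernstein's inequality and a union bound over $j$ give (a), the first part of (b), and
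$$\Big\|n^{-1}\sum_iZ_i(T_i-\beta_T^\top Z_i)\Big\|_\infty\le\tau/2.$$
For $v=\hat\beta_T-\beta_T$, the usual basic inequality (Bickel, Ritov, and Tsybakov 2009) is then
$$n^{-1}\sum_i(v^\top Z_i)^2\le\tau(3\|v_S\|_1-\|v_{S^c}\|_1).$$

We use the following result of Rudelson and Zhou (2013). For independent and identically distributed sub-Gaussian vectors with a well-conditioned second moment matrix and $n\ge Cs\log p$, with probability at least $1-2e^{-cn}$ the left side is at least $c|v|^2$ for all $v$ with $\|v_{S^c}\|_1\le3\|v_S\|_1$. Thus $|v|\le C\sqrt s\,\tau$ and $\|v\|_1\le4\sqrt s\,|v|$, which gives the rest of (b). ∎

In both algorithms, the vectors applied to a batch depend only on the design and on earlier batches. There are at most $Cp(L+1)^4$ of them. By conditioning and taking $c_0$ large, all the required bounds in Lemma A.1 hold together with probability at least $1-1/p$. We work on this event in A.2 and A.4.

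### A.2 Proof of Theorem 1

It suffices to show that some working response in step 3 has $|\beta_T|\ge c\lambda$. Indeed, every $\hat\beta_T$ lies within $C\sqrt{s\log p/N}$ of $\beta_T\in\mathcal S$. The longest then has length at least $c\lambda/2$, and (3) follows.

Let the unit vector $u$ span $\mathcal S$. If $|u^\top m_h|\ge\lambda$, take $T=\xi_h$. Otherwise, by (iii), (iv) and symmetry, some $Q_h$ equals $\theta aa^\top$, where $a=\Sigma u/|\Sigma u|$ and $|\theta|\ge\lambda$.

Since $a^\top u\ge K^{-2}$, we have $|a_S|^2\ge2w_0$, where $w_0=K^{-4}/2$. Hence the set $S^*=\{j\in S:a_j^2\ge w_0/s\}$ satisfies $|a_{S^*}|^2\ge w_0$.

*Finding a seed.* Put $\eta=\delta w_0^2/36$, and call $j$ *heavy at level $l$* if $a_j^2\ge\eta\rho_l$. Let $l_0$ be the first level at which $J_l\cap S^*$ contains a heavy predictor, or $L$ if there is none. The sequence
$$W_l=\rho_l^{-1}\sum_{j\in J_l\cap S^*}a_j^2$$
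is a martingale with $W_0\ge w_0$, and $l_0$ is a stopping time. The conditional variance of $W_{l+1}$ is $\rho_l^{-2}\sum_{j\in J_l\cap S^*}a_j^4$. Therefore
$$E(W_{l_0}-W_0)^2\le\sum_ja_j^4\sum_{l:\,a_j^2<\eta\rho_l}\rho_l^{-1}\le2\eta.$$

By the maximal inequality, with probability at least $1-8\eta/w_0^2\ge1-\delta$ we have $W_l\ge w_0/2$ for all $l\le l_0$. On this event $J_{l_0}\cap S^*$ is nonempty. It contains a heavy predictor $j$, because at level $L$ every member of $S^*$ is heavy. Consider the run started from $(h,l_0,j)$.

*Propagation.* We show that the vector $b$ entering level $l$ satisfies $(a^\top b)^2\ge\eta\rho_l$. This holds at $l_0$.

At level $l$, write $v=Q_hb=\theta(a^\top b)a$ and $\hat v=\hat Q_hb$, and let $I$ be the set of surviving coordinates. For $i\in J_l\cap S^*$, the assumption on $n$ gives
$$|v_i|\ge\lambda\sqrt{\eta\rho_lw_0/s}>3\tau\sqrt{\rho_l},$$
so $i\in I$.

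For every $i\in I$ we have $|\hat v_i-v_i|\le|\hat v_i|/2$. Hence $\hat v_I^\top v_I\ge|\hat v_I|^2/2$ and $|v_I|\le3|\hat v_I|/2$. The updated vector $b'=\hat v_I/|\hat v_I|$ thus satisfies $b'^\top v\ge|v_I|/3$, which means that
$$(a^\top b')^2\ge|a_I|^2/9\ge\rho_lW_l/9\ge\rho_lw_0/18\ge2\eta\rho_l.$$
This completes the induction. After level 0 we have $(a^\top b')^2\ge w_0/18$, so $|\Omega^{-1}Q_hb'|\ge c\lambda$. ∎

### A.3 Two Lemmas on Climbs

Let $\mathcal E=\Sigma\mathcal S$. Define the seminorms
$$\nu_{l,k}(v)=\max_{x\in\mathcal K_{l,k}}x^\top v=\min_{t\ge0}\Big\{t\sqrt k+\frac1{\rho_l\sqrt k}\sum_{j\in J_l}(|v_j|-t)_+\Big\}.\tag{A.1}$$
The second equality is the usual formula for a sum of largest absolute values.

**Lemma A.2.** Let $\Lambda=C\log^2p/\delta$. With probability at least $1-\delta$ over the design, for all $l$, $k$ and $v\in\mathcal E$,
$$|\nu_{l,k}(v)-\nu_{0,k}(v)|\le\frac{\Lambda|v|}{\sqrt{\rho_lk}},\qquad \nu_{l,k}(v)\le2\Lambda|v|.\tag{A.2}$$

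*Proof.* Let $r_1,\ldots,r_p\in\mathbb R^d$ be the rows of an orthonormal basis matrix of $\mathcal E$. Put $D_{jl}=\mathbf 1(j\in J_l)/\rho_l-1$ and
$$\zeta_l=\max_{\mathcal H}\Big|\sum_{j:\,r_j\in\mathcal H}D_{jl}r_j\Big|,$$
where $\mathcal H$ ranges over the open half-spaces of $\mathbb R^d$. By Sauer's lemma, these select at most $(p+1)^{d+1}$ subsets of the rows. Apply symmetrization and the maximal inequality for Rademacher sums to each of the $d$ coordinates. Since $\sum_j|r_j|^2=d$,
$$E\zeta_l\le C\sqrt{\log p}\;\rho_l^{-1}E\Big(\sum_{j\in J_l}|r_j|^2\Big)^{1/2}\le C\sqrt{\log p/\rho_l}.$$
By Markov's inequality, $\sum_l2\zeta_l\sqrt{\rho_l}\le\Lambda$ with probability at least $1-\delta$.

Any $v\in\mathcal E$ has entries $v_j=w^\top r_j$ with $|w|=|v|$. For $t\ge0$,
$$(|v_j|-t)_+=\int_0^1w^\top r_j\big\{\mathbf 1(w^\top r_j>t/z)-\mathbf 1(w^\top r_j<-t/z)\big\}\,dz.$$
Hence $|\sum_jD_{jl}(|v_j|-t)_+|\le2\zeta_l|v|$ for all $t\ge0$, and (A.1) gives the first bound. The second follows because $\nu_{0,k}(v)\le|v|$, $\rho_lk\ge1$ and $\Lambda\ge1$. ∎

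The next lemma is deterministic, so its matrix may depend on the design.

**Lemma A.3.** Assume (A.2). Let the rows and columns of $\Delta$ lie in $\mathcal E$, let $\|\Delta\|\le C$, and suppose that $u^\top\Delta v\ge\lambda$ for some $s$-sparse unit vectors $u$ and $v$. Put $\lambda_1=\lambda/(L+1)^2$. Suppose that in every update (5), on $\Delta$ or $\Delta^\top$, the estimated objective is within $\varepsilon'$ of the true one throughout the feasible set, where $\varepsilon'\le c\lambda_1^3/\Lambda^4$. Then some terminal vector $b$ satisfies $|\Delta b|\ge c\lambda_1$.

*Proof.* *Choice of scales.* Sort the entries of $u$ by decreasing magnitude. For $i=0,\ldots,L$, those with ranks $2^i,\ldots,2^{i+1}-1$ are at most $2^{-i/2}$ in magnitude. They therefore form a vector in the convex hull of $\mathcal K_{0,2^i}$. Decomposing $v$ in the same way, we find $k$ and $k'$ with
$$\max\{x^\top\Delta y:\ x\in\mathcal K_{0,k},\ y\in\mathcal K_{0,k'}\}\ge\lambda_1.$$

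We shall find a climb whose terminal pair has $x^\top\Delta y\ge c\lambda_1$. Both terminal vectors have length at most one, so this bounds both $|\Delta y|$ and $|\Delta^\top x|$ from below. We may therefore transpose $\Delta$ if necessary and assume that $k'\le k$.

Put $\lambda_2=\lambda_1/(8\cdot17^d)$. Let $q$ be the least power of two exceeding $C_2\Lambda^4/\lambda_1^2$, with $C_2$ large. Choose $l_0$ with $\rho_{l_0}k'=q$, or take $l_0=0$ if $k'<q$.

By the second part of (A.2), $|\Delta z|$ and $|\Delta^\top z|$ are at most $C\Lambda$ for every $z$ in any of the sets $\mathcal K$. By the first part, the values of $\nu_{l,k}$ and $\nu_{l,k'}$ at such vectors differ from those of $\nu_{0,k}$ and $\nu_{0,k'}$ by at most $\omega_l$, where
$$\omega_0=0,\qquad \omega_l=C\Lambda^2/\sqrt{\rho_lk'}\quad(1\le l\le l_0).$$
These errors form a geometric sequence. Choosing $C_2$ large, and then the constant in the bound on $\varepsilon'$ small, we obtain
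$$\sum_{l\le l_0}\omega_l\le\frac{C\Lambda^2}{\sqrt q}\le\frac{\lambda_2}{16},\qquad \varepsilon'\le\min\Big\{\frac{\lambda_1}{32q},\ \frac{\lambda_2}{16(L+1)}\Big\}.\tag{A.3}$$

*Choice of the seed.* Replacing first $x$ and then $y$ by a maximizer at level $l_0$ shows that the maximum of $x^\top\Delta y$ over $\mathcal K_{l_0,k}\times\mathcal K_{l_0,k'}$ is at least $\lambda_1-2\omega_{l_0}\ge\lambda_1/2$. The maximizing $y$ is a signed sum of at most $q$ vectors $g_j=e_j/(\rho_{l_0}\sqrt{k'})$.

Write $\nu=\nu_{l_0,k}$. The values $\nu(\Delta g_j)$ of these vectors sum to at least $\lambda_1/2$. Those that are at least $\lambda_1/(4q)$ still sum to at least $\lambda_1/4$, and we keep only their indices.

By the volume bound, the unit sphere of a seminorm on a $d$-dimensional space can be partitioned into at most $17^d$ sets of diameter at most $1/4$. Hence there is a set $I$ of kept indices such that the vectors $\Delta g_i/\nu(\Delta g_i)$, $i\in I$, are within $\nu$-distance $1/4$ of one another, and
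$$\sum_{i\in I}\nu(\Delta g_i)\ge2\lambda_2.$$

Start the climb at any $j\in I$. By (A.3), its first update gives
$$x^\top\Delta g_j\ge\nu(\Delta g_j)-2\varepsilon'\ge\tfrac34\nu(\Delta g_j).$$
Since $|x^\top z|\le\nu(z)$ for every $z$, it follows that $x^\top\Delta g_i\ge\nu(\Delta g_i)/2$ for all $i\in I$. The vector $\sum_{i\in I}g_i$ is feasible in the second update. That update therefore gives $x^\top\Delta y\ge\lambda_2-2\varepsilon'$.

*Propagation.* Let $(x,y)$ be the pair from level $l+1$, and let $x'$ be the first update at level $l$. Then
$$\begin{aligned}x'^\top\Delta y&\ge\nu_{l,k}(\Delta y)-2\varepsilon'\\&\ge\nu_{l+1,k}(\Delta y)-\omega_l-\omega_{l+1}-2\varepsilon'\\&\ge x^\top\Delta y-\omega_l-\omega_{l+1}-2\varepsilon'.\end{aligned}$$
The same argument applies to the update of $y$. By (A.3), the terminal value is at least
$$\lambda_2-4\sum_{l\le l_0}\omega_l-4(L+1)\varepsilon'\ge\lambda_2/2.\qquad∎$$

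### A.4 Proof of Theorem 2

Work on the events of Lemmas A.1 and A.2, and put $\varepsilon=\sqrt s\,\tau$. The assumption on $n$ gives
$$\varepsilon\le c\,\lambda_1^{4d+3}\Lambda^{-6},\tag{A.4}$$
with $c$ as small as we please.

After $t$ rounds, let $B=(\beta_1,\ldots,\beta_t)$ contain the population vectors $\beta_T$ of the selected working responses. These lie in $\mathcal S$. We prove by induction that each has distance at least $\mu/2$ from the span of its predecessors, where $\mu=c\lambda_1$ is fixed below.

Suppose that this holds after $t$ rounds. Then $\det(B^\top B)\ge(\mu/2)^{2t}$ and $\|B\|\le C$. The smallest singular value of $B$ is consequently at least $\sigma=c\lambda_1^d$. For $t<d$, define
$$A=\Omega B,\qquad G=B^\top A,\qquad F_h=Q_hB,\qquad \Omega_B=\Omega-AG^{-1}A^\top,$$
$$\Delta_h=Q_h-AG^{-1}F_h^\top=\Omega_B\Omega^{-1}Q_h.$$
Here $0\preceq\Omega_B\preceq\Omega$ and $\Omega_BB=0$. Thus $\|\Delta_h\|\le C$, and the rows and columns of $\Delta_h$ lie in $\mathcal E$.

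*Accuracy of the updates.* Let $x$ and $y$ belong to any of the sets $\mathcal K$. By (4), (A.2) and Lemma A.1,
$$|A^\top x|+|F_h^\top y|\le C\Lambda,\qquad |(\hat A-A)^\top x|\le C\varepsilon,\qquad |(\hat F_h-F_h)^\top y|\le C\Lambda\varepsilon.$$
For the last bound, write $\hat F_h-F_h=(\hat Q_h-Q_h)\hat B+Q_h(\hat B-B)$. The entries of the first term are at most $C\tau$. The columns of the second lie in $\mathcal E$ and have length at most $C\varepsilon$.

Next,
$$\hat B^\top\hat A-G=\hat B^\top(\hat A-A)+(\hat B-B)^\top A$$
has norm at most $C\varepsilon$, by the $\ell_1$ bound in Lemma A.1(b). Also $\|G^{-1}\|\le C\sigma^{-2}$. By (A.4), $\hat B^\top\hat A$ is invertible, and its inverse is within $C\sigma^{-4}\varepsilon$ of $G^{-1}$. It follows that
$$\big|x^\top\{\hat A(\hat B^\top\hat A)^{-1}\hat F_h^\top-AG^{-1}F_h^\top\}y\big|\le C\Lambda^2\sigma^{-4}\varepsilon.$$

In an update at level $l$, the vector held fixed is supported on $J_l$ and has length at most $\sqrt{2/\rho_l}$. By Lemma A.1(a) and (4), the error due to $\hat Q_h$ is at most $\sqrt2\,\varepsilon$ throughout the feasible set. So every objective is accurate to $\varepsilon'=C\Lambda^2\sigma^{-4}\varepsilon$. By (A.4), this meets the requirement of Lemma A.3.

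*A new direction.* Since $t<d$, there is a unit $u\in\mathcal S$ with $A^\top u=0$. Condition (iv) leaves two cases.

If $|u^\top m_h|\ge\lambda$, take $T=\xi_h$. Because $u^\top\Omega B=0$, the distance of $\beta_T$ from $\operatorname{Span}(B)$ is at least $\lambda/(2K)$.

Otherwise $u^\top\Delta_hv=u^\top Q_hv\ge\lambda$ for some $h$ and some unit $v\in\mathcal S$. Lemma A.3 gives a kept vector $b$ with $|\Delta_hb|\ge c\lambda_1$. For $T=\xi_hb^\top Z$ we have $\Delta_hb=\Omega_B\beta_T$. The distance of $\beta_T$ from $\operatorname{Span}(B)$ is therefore at least $c\lambda_1/(2K)$.

Choose $\mu=c\lambda_1$ below both bounds. Its constant does not depend on $\sigma$ or on the constant in (A.4).

For every working response, the distance computed in step 3 differs from its population value by at most $C\varepsilon/\sigma\le\mu/4$. The largest computed distance is thus at least $3\mu/4$, and the selected vector has population distance at least $\mu/2$. This completes the induction.

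After $d$ rounds, $\operatorname{Span}(B)=\mathcal S$. In any further round every computed distance would be at most $\mu/4$, which proves the claim of Section 2.5.

*The final batch.* The projection $\tilde P$ on $\operatorname{Span}(\hat B)$ satisfies $\|\tilde P-P\|\le C\varepsilon/\sigma$. By (A.4), $\|Q_h(\tilde P-P)\|\le\lambda/2$.

Let $D$ be the matrix with columns $\Omega^{-1}m_h$ and $\Omega^{-1}Q_hb_i$, all of which lie in $\mathcal S$. By (iv), $|D^\top\Omega u|\ge\lambda/2$ for every unit $u\in\mathcal S$. Hence the $d$th singular value of $D$ is at least $\lambda/(4K)$.

The lasso estimate satisfies $\|\hat D-D\|\le C\sqrt{s\log p/N}$. Since $\hat P\hat D$ is a best rank-$d$ approximation of $\hat D$, we have $\|(I-\hat P)D\|\le2\|\hat D-D\|$. Therefore
$$\|(I-\hat P)P\|\le C\lambda^{-1}\sqrt{s\log p/N},$$
which gives (3). ∎

### A.5 Proof of Theorem 3

Choose $s-1$ disjoint blocks in $\{2,\ldots,p\}$, each of size $q=\lfloor(p-1)/(s-1)\rfloor$. Then $q\ge2$ and $q(s-1)\ge p/4$. Independently, let each block be empty with probability $1/2$, and otherwise contain one uniformly chosen active predictor. Put
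$$\kappa^2=\min\Big(\frac1{s-1},\ \frac1{128\lambda^2N}\Big),\qquad \beta=e_1+\kappa\sum_{j\text{ active}}e_j.$$

Let $Y$ be a fair coin, and let $X$ given $Y$ be normal with mean $2\lambda(2Y-1)\beta$ and covariance $I$. Then $\mathcal S=\operatorname{Span}(\beta)$, $\Sigma=I+4\lambda^2\beta\beta^\top$, $m_1=\lambda\beta$ and $Q_1=0$. Since $1\le|\beta|^2\le2$, these distributions belong to $\mathcal P(p,s,\lambda)$.

Replace $\hat P$ by the nearest projection in this finite family, which at most doubles its error. The first column of $P$ is $\beta/|\beta|^2$. Each misidentified block therefore contributes at least $\kappa^2/4$ to the squared error of the replacement.

Fix a block and the states of all other blocks. Let $\mathbb P_0$ be the law of the observations when the block is empty, and $\mathbb P_j$ the law when its predictor $j$ is active. Let $n_j$ be the number of measurements of predictor $j$.

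Given the responses, all entries are independent. By the chain rule up to a stopping time, the Kullback–Leibler divergence from $\mathbb P_0$ to $\mathbb P_j$ is at most $2\lambda^2\kappa^2E_0n_j$. Pinsker's and Jensen's inequalities give
$$\frac1q\sum_j\mathbb P_j(j\text{ is selected})\le\frac1q+\lambda\kappa\Big(\frac1qE_0\sum_jn_j\Big)^{1/2},$$
where the sums are over the block.

Now average over the other states and over the blocks. Conditioning on a block being empty at most doubles its expected number of measurements under the prior. The average success probability for nonempty blocks is thus at most
$$\frac12+\lambda\kappa\Big\{\frac{2pN}{q(s-1)}\Big\}^{1/2}\le\frac34.$$
At least $(s-1)/8$ blocks are misidentified in expectation. The Bayes risk of the original estimator is therefore at least $\kappa^2(s-1)/128$. ∎

### A.6 Proof of Theorem 4

Let $\gamma'=\min(\gamma/2,\ \alpha-2,\ 1/2)$ and $M=\lceil s^{2+\gamma'}\rceil\le p$. Consider the planted clique problem with $2M$ vertices and clique size $s$.Take the $M\times M$ adjacency matrix between the two halves of the vertex set. Its entries are independent fair bits, except that under the alternative it equals one on a product set $I_1\times I_2$. With probability tending to one, $|I_1|$ and $|I_2|$ lie in $[s/3,s]$. We condition on such sets.

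Let $\phi$ be the standard normal density, $\kappa=1/(5\sqrt{\log M})$ and $\phi_\kappa=\phi(\cdot-\kappa)$. Replace each one by a draw from $\phi_\kappa$. Replace each zero by a draw from the density proportional to $(2\phi-\phi_\kappa)_+$, using rejection sampling. A fair bit is mapped to a law whose total variation distance from $\phi$ is at most $\int(\phi_\kappa-2\phi)_+=O(M^{-3})$. Up to total variation $o(1)$, the result is a matrix of independent standard normal variables, with $\kappa\mathbf 1_{I_1}\mathbf 1_{I_2}^\top$ added under the alternative.

Multiply on the left by a uniformly distributed orthogonal matrix, keep the first $2s^2$ rows, and append $p-M$ columns of independent standard normal variables. Diaconis and Freedman (1987) showed that the first $r\le M-4$ coordinates of a uniform point on the sphere of radius $\sqrt M$ in $\mathbb R^M$ are within $2(r+3)/(M-r-3)$ of independent standard normal variables in total variation. Since $s^2=o(M)$, our rows are, up to total variation $o(1)$, independent draws from $N(0,I)$ under the null and from $N(0,I+\theta\beta\beta^\top)$ under the alternative. Here
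$$\beta=\frac{\mathbf 1_{I_2}}{\sqrt{|I_2|}},\qquad \theta=\frac{\kappa^2|I_1||I_2|}{M},\qquad \frac{c\,s^{-\gamma'}}{\log s}\le\theta\le1.$$

Use the first $s^2$ rows to construct $s^2$ records as in Remark 2. For large $s$ we have $\theta/4\ge\lambda$, so under the alternative their law belongs to $\mathcal P(p,s,\lambda)$. An estimator contradicting the theorem would return a unit vector $\hat\beta$ with $(\hat\beta^\top\beta)^2\ge1/2$ with probability at least $3/4-o(1)$.

Average $(\hat\beta^\top X_i)^2$ over the remaining $s^2$ rows. Under the null, the average is $1+O_p(1/s)$. Under the alternative, when the estimator succeeds, it is at least $1+\theta/2-O_p(1/s)$. Rejecting when the average exceeds $1+s^{-3/4}$ gives a polynomial-time test with total error at most $1/4+o(1)$. This contradicts the conjecture. ∎
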